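# Selling Surprise Bags Without Seeing Lost Sales: Exact Limits on Adaptive Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that withholds stock for surprise bags does not see the demand this stock would have served. We study the dual-channel model of Feng, Lee, Lyu, and Zheng when only sales are observed and the arbitrarily correlated demand distribution is given as a list of scenarios. We retain their productwise profitability assumption, under which static reservation earns a $1/(2+\kappa)$ fraction of the clairvoyant profit, where $\kappa$ is the waste cost divided by the bag reward. For every horizon $T\ge3$, we show that improving this ratio is NP-hard even against the best online policy that observes only sales. We then consider instances whose stock and display caps suffice to serve all regular demand. If products are assigned to bags immediately, the best polynomial-time ratio against the online optimum, over all horizons, is exactly $2/(3+\kappa)$ without composition constraints and $2/(4+\kappa)$ with them. With deferred assignment and no composition constraints, it is exactly $1/(2+\kappa-(1+\kappa)/T)$ for each $T\ge2$. These statements assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Unconditionally, each constant is also the worst-case fraction of optimal online profit that remains when sales replace demand as feedback.

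## 1. Introduction

Surprise bags let a food retailer sell surplus before knowing which products will be left. Each bag is a firm promise, so the retailer must protect inventory that regular customers might still want. Feng et al. [2026] formalize this tradeoff. They show that one reservation, made before the store opens, earns a $1/(2+\kappa)$ fraction of the clairvoyant profit, and that no online policy has a better guarantee.

Their impossibility result uses a single period, and static reservation is optimal among online policies on that instance. It therefore leaves open how well one can approximate the best *online* policy, which can use early demand to forecast late demand. Their adaptive policy makes such forecasts and is never worse than static reservation. It assumes, however, that demand is observed even for products that are not on display. A store usually records only sales, and their conclusion names partial feedback as an open direction.

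Partial feedback interacts with the bag channel in a particular way. Bags can be sold only at a limited rate, so they must be accepted early. Accepting them takes stock off display, which hides the demand that would show which stock is surplus. This leads to our question:

*When only sales are observed, how far can an efficient policy improve on static reservation?*

### 1.1. Our Contributions

We measure a sales-feedback policy against the optimal online policy in the same assignment regime. Under immediate assignment (IA), a bag receives its unit when it is accepted. Under deferred assignment (DA), it receives its unit at closing. We call stock *ample* if a retailer selling no bags would serve all regular demand. Under productwise profitability, with demand given as a scenario list, we obtain the following exact thresholds.

| Row | Regime | Stock | Composition constraints | Horizon | Threshold |
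|---|---|---|---|---|---|
| 1 | IA | ample | none | each $T\ge2$ | $2/(3+\kappa)$ |
| 2 | IA | ample | allowed | unrestricted | $2/(4+\kappa)$ |
| 3 | DA | ample | none | each $T\ge2$ | $1/\big(2+\kappa-\frac{1+\kappa}{T}\big)$ |
| 4 | DA | ample | none or allowed | unrestricted | $1/(2+\kappa)$ |
| 5 | IA or DA | arbitrary | none or allowed | each $T\ge3$ | $1/(2+\kappa)$ |

**Table 1.** Exact thresholds under sales feedback.

In each row, a polynomial-time policy attains the threshold even against the online optimum that observes demand. No sales-feedback policy can guarantee more against that benchmark. Exceeding the threshold remains NP-hard when the benchmark also observes only sales.

**Watch-then-reserve policy.** Our policy for rows 1 and 2 displays everything until a stopping time and then makes one reservation. A linear program selects both the time and the reservation. The analysis shows that the policy can catch up with half of the bag commitments of any IA policy. These two guarantees also hold in the original demand-feedback model, without ample stock. There, the worst-case ratio of the adaptive policy of Feng et al. [2026] against the IA optimum is only $1/(2+\kappa)$.

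**Matching lower bounds.** Our instances encode a forecast of late demand in early demand. If a given hypergraph has a small vertex cover, displaying the cover reveals the forecast. If the hypergraph is dense, withholding even a small fraction of the products destroys it. Thus, in rows 4 and 5, a policy that ignores all feedback has the best guarantee that can be achieved efficiently. As in the lower bound of Feng et al. [2026], regular prices grow as the accuracy increases.

Section EC.1 discusses related work and the origins of our tools.

## 2. Preliminaries

We use the model of Feng et al. [2026]. Product $i\in[N]$ has stock $q_i$, regular reward $r_i$, and display cap $X_i$. A bag contains one unit and earns $s$. A discarded unit costs $w$. We assume $r_i>s\ge w\ge0$ and $s>0$, and write
$$\kappa\triangleq w/s,\qquad R_i\triangleq r_i+w,\qquad S\triangleq s+w.$$

In period $t\in[T]$, the retailer displays $x_{i,t}\le X_i$ of its remaining units of each product and accepts at most $Y$ bags. Demand $d_{i,t}\in\mathbb N$ then arrives, and $\min\{d_{i,t},x_{i,t}\}$ units sell. Every accepted bag must be filled from unsold stock on every realization. Under IA, the unit is chosen at acceptance and is not displayed from that period onward. Under DA, it is chosen after period $T$. Every IA policy is therefore a DA policy.

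Let $z_i$ be the number of units of product $i$ used in bags. Composition constraints, when present, require $\sum_i a_{i,\ell}\mathbb E[z_i]\le b_\ell$ for $\ell\in[L]$, where $b_\ell\ge0$. If $\sigma_i$ denotes total regular sales, then
$$\mathrm{Profit}=\sum\nolimits_i R_i\sigma_i+S\sum\nolimits_i z_i-w\sum\nolimits_i q_i. \tag{1}$$
We call the first sum *gross revenue*.

The demand distribution is known and is given as a list of scenarios with positive rational probabilities. Stocks and $T$ are written in unary. A policy may use random seeds independent of demand. With *demand feedback* it observes past demands, and with *sales feedback* it observes only past sales. For $\mathrm A\in\{\mathrm{IA},\mathrm{DA}\}$, let $V^{\mathrm A}_{\rm dem}\ge V^{\mathrm A}_{\rm sal}$ be the two optimal expected profits.

The regular-only policy RO accepts no bags and displays as much as possible. It sells $\chi_i\triangleq\min\{q_i,\sum_t\min\{d_{i,t},X_i\}\}$ units of product $i$.

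**Assumption 1 (Productwise profitability).** $R_i\mathbb E[\chi_i]\ge wq_i$ for every $i$.

**Assumption 2 (Ample stock).** In every scenario, $d_{i,t}\le X_i$ for all $i,t$, and $\sum_t d_{i,t}\le q_i$ for all $i$.

Assumption 1 is that of Feng et al. [2026] and is in force throughout. Assumption 2 is used only where stated. Under it, RO observes all demand, so censoring arises only from the retailer's own withholding.

**Definition 1 (Threshold).** A class of instances has *threshold* $\alpha$ under regime A if the following hold.

- (a) A feasible polynomial-time A-policy with sales feedback earns at least $\alpha V^{\mathrm A}_{\rm dem}$ on every instance in the class.
- (b) For every $\varepsilon>0$, some instance in the class has $V^{\mathrm A}_{\rm dem}>0$ and $V^{\mathrm A}_{\rm sal}\le(\alpha+\varepsilon)V^{\mathrm A}_{\rm dem}$.
- (c) For every $\varepsilon\in(0,1-\alpha)$, given an instance in the class and $v>0$, it is NP-hard to distinguish $V^{\mathrm A}_{\rm sal}\ge v$ from $V^{\mathrm A}_{\rm sal}\le(\alpha+\varepsilon)v$.

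**Theorem 1 (Exact thresholds).** *Fix a rational $\kappa\in[0,1]$. For each row of Table 1, the instances described by that row that satisfy Assumption 1 and $w/s=\kappa$ have the stated threshold.*

Section 3 gives the policies. Section 4 gives the lower bounds and completes the proof.

## 3. Watch-Then-Reserve Policy

A *watch-then-reserve* policy follows RO before a period $\tau\in[T]$, chosen online. At the start of period $\tau$, it reserves $z_i$ remaining units of each product, with $\sum_i z_i\le(T-\tau+1)Y$. It sells these units in bags over the remaining periods and displays as much unreserved stock as possible.

This is an IA policy. Under Assumption 2, its sales before $\tau$ equal demand, so it can be run with sales feedback. A *static reservation* is the case $\tau=1$. Let SR denote the best feasible static reservation, which is the policy of Feng et al. [2026].

### 3.1. Valuing a Reservation

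For real $z\in[0,q_i]$, define
$$\Phi_i(z)\triangleq R_i\min\{\chi_i,q_i-z\}+Sz-wq_i,\qquad F_i(z)\triangleq\mathbb E[\Phi_i(z)].$$
Both functions are concave and linear between consecutive integers, with slopes in $[S-R_i,S]$. Every policy has $\sigma_i\le\min\{\chi_i,q_i-z_i\}$, and watch-then-reserve policies attain equality. Hence
$$\mathrm{Profit}\le\sum\nolimits_i\Phi_i(z_i), \tag{2}$$
with equality for watch-then-reserve policies.

We use dependent rounding [Gandhi et al., 2006] in the following form. Given nonnegative numbers $u_i$, one can efficiently sample $z_i\in\{\lfloor u_i\rfloor,\lceil u_i\rceil\}$ with $\mathbb E[z_i]=u_i$ and $\sum_i z_i\le\lceil\sum_i u_i\rceil$.

**Lemma 1.** *If $0\le u_i\le q_i$ and $\sum_i u_i\le TY$, some static reservation has $\mathbb E[z]=u$ and expected profit $\sum_iF_i(u_i)$. Moreover, $F_i(u_i)\ge su_i$. In particular, SR earns at least $s$ times the expected number of bags of any feasible policy.*

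*Proof.* The first claim follows from dependent rounding and piecewise linearity. The second follows from concavity, because $F_i(0)\ge0$ by Assumption 1 and $F_i(q_i)=sq_i$. For the last claim, take $u$ to be the expected allocation of the given policy. □

### 3.2. Planning and Implementing the Reservation

A *node* $\nu$ consists of a period $t_\nu$ and a possible demand history before that period. Let $P_\nu$ be its probability, and let $\chi_i^\nu$ be the sales of RO before $t_\nu$. For $\chi_i^\nu<k\le q_i$, put $g_{\nu,i,k}\triangleq S-R_i\Pr[\chi_i\ge k\mid\nu]$. Consider the following linear program in nonnegative variables:
$$
\begin{aligned}
\sum\nolimits_iF_i(0)+\max_{\rho,u}\ &\sum\nolimits_{\nu,i,k}P_\nu\,g_{\nu,i,k}\,u_{\nu,i,k}\\
\text{s.t. }\ &\sum\nolimits_{\nu\text{ on }\omega}\rho_\nu=1&&\text{for each scenario }\omega,\\
&u_{\nu,i,k}\le\rho_\nu&&\text{for all }\nu,i,k,\\
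&\sum\nolimits_{i,k}u_{\nu,i,k}\le(T-t_\nu+1)Y\rho_\nu&&\text{for all }\nu,\\
&\sum\nolimits_{\nu,i,k}P_\nu\,a_{i,\ell}\,u_{\nu,i,k}\le b_\ell&&\text{for }\ell\in[L].
\end{aligned}
$$

The policy WR solves this program. If it reaches $\nu$ without having stopped, it stops with probability $\rho_\nu/(1-\sum_{\nu'}\rho_{\nu'})$, where $\nu'$ ranges over the earlier nodes on its path. It then reserves a dependent rounding of the numbers $\sum_k u_{\nu,i,k}/\rho_\nu$.

**Lemma 2.** *WR runs in polynomial time and is optimal among feasible watch-then-reserve policies.*

*Proof.* For integer $z$,
$$\Phi_i(z)=\Phi_i(0)+\sum\nolimits_{k=q_i-z+1}^{q_i}\big(S-R_i\mathbb 1\{\chi_i\ge k\}\big).$$
Take any feasible watch-then-reserve policy and condition on the history $\nu$. Let $\rho_\nu$ be the probability of stopping at $\nu$. Let $u_{\nu,i,k}$ be the probability of stopping there with $k>q_i-z_i$. Given $\nu$, these events are independent of later demand. The resulting point is therefore feasible, and by (2) its value is the policy's expected profit.

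Conversely, WR stops at $\nu$ with conditional probability $\rho_\nu$. Rounding respects the remaining stock and bag capacity and preserves expected allocations. Since $g_{\nu,i,k}$ is nondecreasing in $k$, moving each product's mass to its highest indices does not lower the objective. The shifted solution has exactly the value earned by WR. Finally, there are at most $T$ nodes per scenario. □

### 3.3. Performance Under Immediate Assignment

**Theorem 2.** *Under Assumption 1, WR earns at least $\frac{2}{4+\kappa}V^{\rm IA}_{\rm dem}$. Without composition constraints, it earns at least $\frac{2}{3+\kappa}V^{\rm IA}_{\rm dem}$. Both bounds hold with demand feedback, and with sales feedback under Assumption 2.*

*Proof.* By Lemma 2, it suffices to exhibit feasible watch-then-reserve policies with these profits. Let $\Pi$ be an optimal IA policy with demand feedback, with value $V$ and final allocation $z$. Let $B_t$ be its number of bags through period $t$. Put $u=\mathbb E[z]$ and $\bar B=\mathbb E[B_T]$.

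*Catching up.* Simulate $\Pi$ while following RO. Let $\tau$ be the first period $t$ with $B_t\ge(T-t)Y$. This condition can be checked at the start of period $t$. From the $B_\tau$ units that $\Pi$ has assigned, select
$$C\triangleq\min\{B_\tau,(T-\tau+1)Y\}$$
units. Let $c_i\le z_i$ be the number selected from product $i$.

We claim that $C\ge B_T/2$. If $C=B_\tau$, then $B_T\le B_\tau+(T-\tau)Y\le2C$. Otherwise $C=(T-\tau+1)Y$ and $\tau\ge2$. Minimality of $\tau$ gives $B_{\tau-1}<C$, so $B_T\le B_{\tau-1}+C\le2C$. Thus $\bar C\triangleq\mathbb E[C]\ge\bar B/2$.

RO may already have sold some selected units. Let $c_i'$ be the smaller of $c_i$ and the remaining stock, and put $\Delta_i=c_i-c_i'$. Let $W$ be the policy that reserves $c'$ at time $\tau$. If $\Delta_i>0$, the slope of $\Phi_i$ on $[c_i',c_i]$ is $S-R_i$. Its slope on $[c_i,z_i]$ is at most $S$. By (2),
$$\mathbb E[\mathrm{Profit}[W]]\ge V-S(\bar B-\bar C)+\sum\nolimits_i(R_i-S)\mathbb E[\Delta_i]. \tag{3}$$

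*No composition constraints.* Here $W$ is feasible and earns at least $V-S\bar B/2$, while SR earns at least $s\bar B$. WR is at least as good as both. Hence $V\le\big(1+\frac{1+\kappa}2\big)\mathbb E[\mathrm{Profit}[\mathrm{WR}]]$.

*Composition constraints.* Now $W$ may have an infeasible product mix, which we correct with a static reservation. Put $f=2/(4+\kappa)$ and $\theta=f/(1-f)\le1$. Run $W$ with probability $f$. Otherwise, run the static reservation of Lemma 1 with mean $u'=u-\theta\mathbb E[c']$, which satisfies $0\le u'\le u$. The overall expected allocation is $(1-f)u$. It is feasible because $b_\ell\ge0$.

The slope bound and Lemma 1 give
$$
\begin{aligned}
F_i(u_i')&\ge F_i(u_i-\theta\mathbb E[c_i])-\theta(R_i-S)\mathbb E[\Delta_i]\\
&\ge s(u_i-\theta\mathbb E[c_i])-\theta(R_i-S)\mathbb E[\Delta_i].
\end{aligned}
$$
Since $(1-f)\theta=f$, the terms in $\Delta_i$ cancel against those in (3). The mixture earns at least
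$$fV+\big((1-f)s-fS\big)\bar B+fw\bar C\ \ge\ fV+s\bar B\big(1-f(2+\kappa/2)\big)=fV.\qquad\square$$

**Example 1 (Re-solving does not suffice).** Take one unit of one product, $T=2$, and $X_1=Y=1$. Demand is one in period 1 with probability $p=(S-\varepsilon)/R_1$, where $0<\varepsilon<s$. There is no other demand. Reserving the unit gains $\varepsilon$ over RO. The adaptive policy of Feng et al. [2026] therefore withholds it in period 1 and earns $s$. Waiting one period earns $s+p(r_1-s)$, which tends to $(2+\kappa)s-\varepsilon$ as $r_1\to\infty$. □

### 3.4. Performance Under Deferred Assignment

Under DA, unsold displayed units can also back bags. The *closing policy* follows RO before period $T$. Let $\lambda$ be the smallest total leftover of RO among the scenarios consistent with the observed history. The policy takes whichever of two options has the larger conditional expected profit:

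- Continue RO and accept $\min\{Y,\lambda\}$ bags.
- Make the best reservation of at most $Y$ units, found by sorting the gains $g_{\nu,i,k}$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $T\ge2$, and there are no composition constraints. The better of SR and the closing policy uses only sales feedback and earns at least $V^{\rm DA}_{\rm dem}\big/\big(2+\kappa-\frac{1+\kappa}T\big)$.*

*Proof.* Let $\Pi$ be a deterministic optimal DA policy with demand feedback. Fix the demand history before period $T$. This fixes the total number $B\le TY$ of bags of $\Pi$, its last displays $x_i$, and the total demand $e$ that it failed to serve before $T$. Put $\bar q_i=q_i-\sum_{t<T}d_{i,t}$ and $c_i=(\bar q_i-x_i)^+$.

Assumption 2 gives $d_{i,T}\le\bar q_i$. Since $\Pi$ fills its bags in the scenario attaining $\lambda$,
$$B\le\lambda+e+\sum\nolimits_i(d_{i,T}-x_i)^+\le\lambda+e+\sum\nolimits_ic_i.$$
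The first option sells at least as much of each product in period $T$ as $\Pi$. So does any reservation bounded coordinatewise by $c$. One of these choices accepts $y=\min\{Y,\max\{\lambda,\sum_ic_i\}\}$ bags, and
$$y+e\ge\min\{Y,B/2\}\ge B/T.$$
It also makes $e$ additional sales before period $T$, each with gross revenue at least $S$. By (1), it earns at least the profit of $\Pi$ minus $S(1-1/T)B$.

Take expectations. By Lemma 1, the expected loss is at most $(1+\kappa)(1-1/T)$ times the profit of SR, which proves the claim. □

## 4. Matching Lower Bounds

Throughout this section, $s=1$ and $w=\kappa$, so $S=1+\kappa\le2$. Fix an integer $K\ge16$ and put $\delta=1/K$.

### 4.1. Encoding a Forecast in Early Demand

We consider hypergraphs $H=(\mathcal V,\mathcal E)$ with a nonempty multiset of edges, each of size at most $\delta^2|\mathcal V|$. A *cover* is a vertex set meeting every edge. Call $H$ *colorable* if $\mathcal V$ splits into $K$ covers of equal size. Call it *$\gamma$-dense* if every set of at least $\delta|\mathcal V|/2$ vertices contains at least $\gamma|\mathcal E|$ edges.

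**Lemma 3.** *For every $K$ there is $\gamma>0$ such that distinguishing colorable hypergraphs from $\gamma$-dense ones is NP-hard.*

This is a variant of known hardness results for hypergraph vertex cover. Section EC.2 proves the form we need.

Let $M$ be a multiple of $K$ with $(1-\gamma)^{\delta M/2}\le\delta$. A *shelf* consists of $n=|\mathcal V|M$ products indexed by $(v,\mu)\in\mathcal V\times[M]$. For $g\in\mathbb Z_K$, its *group* $g$ consists of the products with $\mu\equiv g\pmod K$.

**Definition 2 (Signal).** A *signal of level $a$* is the following demand on a shelf in one period. Independently and uniformly draw edges $e_1,\dots,e_M\in\mathcal E$ and shares $\xi_1,\dots,\xi_M\in[K]$. Product $(v,\mu)$ is *marked* if $v\in e_\mu$, and then has demand $a+\xi_\mu$. Unmarked products have demand $0$ in a *sparse* signal and $a$ in a *full* signal. The *key* is $\sum_\mu\xi_\mu\bmod K$.

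At most a $\delta^2$ fraction of each group is marked. A product is *dark* if at most $a$ units of it are displayed during the signal. The signal is *dimmed* if at least $\delta n$ products are dark. It is *sealed* if, for some $\mu$, every product in $e_\mu\times\{\mu\}$ is dark.

**Lemma 4 (Reading and hiding a key).** *Suppose demand before period $T$ consists of independent signals in distinct periods. Fix a deterministic sales-feedback policy and one signal.*

- *(a) If $C$ is a cover and every product in $C\times[M]$ has display at least $a+K$, the sales determine the key.*
- *(b) If $H$ is $\gamma$-dense, then after any history on which the signal is dimmed, it is sealed with probability at least $1-\delta$.*
- *(c) On the event that the signal is sealed, its key is uniform conditional on its edges, all other signals, and all displays, bag acceptances, and immediate assignments through period $T$.*

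*Proof.* (a) For each $\mu$, the largest sale in $C\times\{\mu\}$ is $a+\xi_\mu$.

(b) For at least $\delta M/2$ indices $\mu$, at least a $\delta/2$ fraction of $\mathcal V\times\{\mu\}$ is dark. Each such index independently seals the signal with probability at least $\gamma$.

(c) Fix the edges and all other signals. This determines the displays during the signal, and hence the first sealing index $\mu$. Fix all shares except $\xi_\mu$. The products whose demand during the signal depends on $\xi_\mu$ sell exactly their displays. Thus no sale before $T$, and no listed decision, depends on $\xi_\mu$. As $\xi_\mu$ varies, the key takes each value once. □

Each construction below uses a number of signals depending only on $K$. Its scenario list therefore has polynomial size for fixed $K$.

### 4.2. Ample Stock Without Composition Constraints

**Proposition 1.** *Fix $2\le m\le T$. From $H$ one can construct in polynomial time a number $Q$ and an instance with horizon $T$ and no composition constraints, satisfying Assumptions 1 and 2, such that:*

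- *(a) If $H$ is colorable, $V^{\rm DA}_{\rm sal}\ge\big(1+S(1-1/m)-8\delta\big)Q$. For $m=2$, the same bound holds for $V^{\rm IA}_{\rm sal}$.*
- *(b) If $H$ is $\gamma$-dense, $V^{\rm DA}_{\rm sal}\le(1+10\delta)Q$.*

*Proof.* Use one shelf. Each product has stock and display cap $q=mK^2$, and $R_i=KS$. Put $Q=nq$ and $Y=Q/m$.

There is no demand before period $T-1$. That period carries a sparse signal of level $q-K$, with key $h$. In period $T$, each product in group $h$ has demand $(1-1/m)q$, and the others have none. Independently, with probability $\delta^2$, each of these two periods is replaced by a *rush*, in which every product has demand $q$. Finally, truncate $d_{i,T}$ at $q-d_{i,T-1}$.

Assumption 2 holds by the truncation. A product in group $h$ has total demand at least $q/2$. Hence $R_i\mathbb E[\chi_i]\ge Sq/2\ge\kappa q$, which is Assumption 1.

*Part (a).* Let $C$ be a cover of size $\delta|\mathcal V|$, and put $C^*=C\times[M]$. In period $T-1$, display all stock of $C^*$ and decode $h$. In period $T$, display $(1-1/m)q$ units of each product in the decoded group outside $C^*$. Display nothing else. Accept $(1-2\delta)Y$ bags in each of the last $m$ periods. At least $(1-2\delta)Q$ units are never displayed, so the policy is feasible even if a rush corrupts the decoding.

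For $m=2$, the assignments can be immediate. In period $T-1$, take $q/2$ units from each of $(1-2\delta)n$ products outside $C^*$. In period $T$, do the same using products that also lie outside the decoded group.

Unless period $T-1$ is a rush, at least a $1-\delta-\delta^2$ fraction of group $h$ is displayed and unmarked. Each such product sells its display. Since $(1-\delta^2)(1-\delta-\delta^2)\ge1-2\delta$, expected profit is at least
$$(1-2\delta)S(2-1/m)Q-\kappa Q\ge\big(1+S(1-1/m)-8\delta\big)Q.$$

*Part (b).* There are no composition constraints, so we may fix the policy's seeds. Its displays in period $T-1$ are then deterministic. Profit never exceeds $2KQ$, so scenarios with a rush contribute at most $4\delta Q$. Condition on there being no rush. Marked products yield gross revenue at most $2\delta Q$. Unmarked products yield at most $S(1-1/m)Q$.

Suppose the signal is not dimmed. A product that is not dark has fewer than $K\le\delta q$ undisplayed units. Thus at most $2\delta Q$ units are undisplayed in period $T-1$. A rush would sell all the others, so feasibility allows at most $2\delta Q$ bags through that period. At most $Y$ more can follow. By (1), profit is at most
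$$2\delta Q+S(1-1/m)Q+S(2\delta Q+Q/m)-\kappa Q\le(1+6\delta)Q.$$

Suppose the signal is dimmed. Let $x$ be the total period-$T$ display of unmarked products. A rush in period $T$ is possible after every realization of the signal, so the policy accepts at most $Q-x$ bags in total. If the signal is sealed, Lemma 4(c) bounds the conditional expected gross revenue of unmarked products by $KS\cdot x/K=Sx$. Conditional expected profit is then at most
$$2\delta Q+Sx+S(Q-x)-\kappa Q=(1+2\delta)Q.$$
The signal is unsealed with probability at most $\delta$, which adds at most $\delta SQ\le2\delta Q$.

In both cases, adding the contribution of the rushes proves (b). □

### 4.3. Ample Stock With Composition Constraints

The proof of Theorem 2 recovers half of the bags, but it cannot choose their product mix. The next construction exploits this limitation.

**Proposition 2.** *From $H$ one can construct in polynomial time a number $Q$ and an instance satisfying Assumptions 1 and 2, with $K+3$ composition constraints and a horizon depending only on $K$, such that:*

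- *(a) If $H$ is colorable, $V^{\rm IA}_{\rm sal}\ge(2+\kappa/2-10\delta)Q$.*
- *(b) If $H$ is $\gamma$-dense, $V^{\rm IA}_{\rm sal}\le(1+16\delta)Q$.*

*Proof sketch.* We use a sequence of shelves, and the constraints force the same expected fraction of each shelf into bags. Each shelf except the last carries a signal needed to forecast demand on all later shelves. If $H$ is dense, assigning a substantial part of a shelf before its signal destroys these forecasts. Waiting for the signal is also costly: the first shelf sells out when displayed, and later shelves no longer fit within the remaining bag capacity. Section EC.3 gives the full proof. □

### 4.4. Stock-Outs

Without ample stock, observing one signal can exhaust the product needed to observe the next. Three periods then suffice to obtain the full factor $2+\kappa$.

**Proposition 3.** *Fix $T\ge3$. From $H$ one can construct in polynomial time a number $Q$ and an instance with horizon $T$ and no composition constraints, satisfying Assumption 1, such that:*

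- *(a) If $H$ is colorable, $V^{\rm IA}_{\rm sal}\ge(2+\kappa-3\delta)Q$.*
- *(b) If $H$ is $\gamma$-dense, $V^{\rm DA}_{\rm sal}\le(1+7\delta)Q$.*

*Proof.* Put $Q=Y=4K^2n$. Use one shelf whose products have reward $2$, and stock and display cap $2K$. It carries independent full signals of level $K$ in periods $T-2$ and $T-1$. Let $h\in\mathbb Z_K$ be the sum of their keys.

Add $K$ *main* products indexed by $\mathbb Z_K$, each with stock and display cap $Q/K$, and with $R_i=KS$. In period $T$, main product $h$ has demand $Q/K$. With independent probability $\delta^2$, a rush gives every main product this demand. There is no other demand.

RO sells out the shelf, and each main product has $R_i\mathbb E[\chi_i]\ge Sq_i$. Thus Assumption 1 holds. The shelf contains $\delta Q/2$ units. Its gross revenue minus $w$ times its stock lies in $[-\delta Q,\delta Q]$.

*Part (a).* Take disjoint covers $C_1,C_2$. Display all of $C_1\times[M]$ during the first signal and all of $C_2\times[M]$ during the second. This reveals $h$. In period $T$, display main product $h$ and assign the other main products to bags. Profit is at least
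$$SQ+S(1-\delta)Q-\kappa Q-\delta Q\ge(2+\kappa-3\delta)Q.$$

*Part (b).* Fix the policy's seeds. A product that is not dark during the first signal sells at least $K$ units, so it is dark during the second. Hence either the first signal is dimmed, or the second is dimmed on every history. By Lemma 4(b), some signal is sealed with probability at least $1-\delta$.

Let $x$ be the total period-$T$ display of main products. Because a rush is possible, at most $Q-x+\delta Q/2$ bags are accepted. Given no rush and a sealed signal, Lemma 4(c), applied to the first sealed signal, bounds the expected gross revenue of main products by $Sx$. Conditional expected profit is then at most $(1+2\delta)Q$. The unsealed case adds at most $2\delta Q$. Rushes add at most $\delta^2(2K+\delta)Q\le3\delta Q$. □

### 4.5. Completing the Characterization

*Proof of Theorem 1.* Property (a) of Definition 1 follows from Theorem 2 for rows 1 and 2, and from Theorem 3 for row 3. For rows 4 and 5, we use Theorem 1 of Feng et al. [2026]: under Assumption 1, SR earns at least $1/(2+\kappa)$ of the optimal profit of a feasible policy that knows all demand in advance. SR is an IA policy and needs no demand observations.

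For property (c), combine Lemma 3 with the following constructions and take $K$ large.

- Row 1 uses Proposition 1 with $m=2$.
- Row 2 uses Proposition 2.
- Row 3 uses Proposition 1 with $m=T$. Row 4 follows by also taking $T$ large.
- Row 5 uses Proposition 3.

For property (b), apply the same constructions to the hypergraph on $K^2$ vertices whose edges are all singletons. It is $(\delta/2)$-dense, so part (b) of each proposition applies. With demand feedback, every key is visible without displaying anything. The policies in part (a), with the covers replaced by empty sets, therefore attain the same lower bounds. □

In these instances, realized profit is bounded in absolute value by a constant times $Q$. The expected profit of an efficient policy can therefore be estimated by simulation. Consequently, a polynomial-time sales-feedback policy that beats a threshold in Table 1 by a constant, measured against $V^{\mathrm A}_{\rm sal}$, would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

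## 5. Conclusion and Future Directions

With sales feedback and arbitrary correlation, the static guarantee of Feng et al. [2026] cannot be improved efficiently unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even against an online benchmark. Under ample stock and immediate assignment, one well-timed reservation attains the best possible ratio, with or without composition constraints.

Several cases remain open. We have not determined the thresholds under ample stock for a fixed horizon with composition constraints, and the construction for row 2 uses a very long horizon. We also leave open two-period instances with stock-outs. Finally, our lower bounds rely on strong dependence across products. Independent products, or demand driven by a few common factors, may admit better guarantees.

## E-Companion

### EC.1. Further Related Work

**Surprise bags.** The closest work is Feng et al. [2026]. The model, Assumption 1, the IA/DA distinction, and the unit-level reservation program with its rounding are theirs. Our program adds a stopping decision to it. Example 1 and the last periods of our hard instances adapt their example in which a retailer is indifferent between the two channels. We know of no earlier lower bound for their model that is specific to sales feedback.

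**Approximating the online optimum.** Papadimitriou et al. [2021] and Braverman et al. [2024] show that efficient matching policies can beat the prophet ratio against the online optimum. They also prove hardness for some constant below one. AmaniHamedani et al. [2026] study this benchmark in Bayesian optimal stopping. In rows 4 and 5 of Table 1, passing to the online benchmark gives no improvement at all.

**Censored demand.** The informational role of inventory is well established [Ding et al., 2002]. Besbes and Muharremoglu [2013] and Qin et al. [2026] study the cost of censoring when a distribution must be learned. Here the distribution is known, and censoring conceals the current day's scenario. General partially observable control is hard to approximate [Lusena et al., 2001], but that result does not determine thresholds for a structured model such as this one.

**Tools.** Lemma 3 belongs to the line of work on hypergraph covers and rainbow colorings [Dinur et al., 2003; Guruswami and Lee, 2018], and we do not claim it as new. Joining two long-code blocks through a common neighbor follows Dinur et al. [2002]. The keys in Definition 2 use standard additive secret sharing.

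### EC.2. Proof of Lemma 3

We use the hardness of Label Cover [Arora et al., 1998; Raz, 1998], in the form of Theorem 3.1 of Dinur et al. [2003]. An instance is a biregular bipartite graph with sides $U,U'$ and a map $\phi_{uv}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uv$ if $\phi_{uv}$ sends the label of $u$ to that of $v$. For every $\zeta>0$, there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges.

Put $\lambda=K\ln(4K)$ and choose $\zeta\le\delta^2/(32\lambda^2)$. By taking disjoint copies, assume $|U|\ge2K^2$.

*Construction.* Let $\mathcal V=U\times[K]^\Sigma$. For $A\subseteq[K]^\Sigma$, define
$$\Lambda(A)\triangleq\{a\in\Sigma:\{x_a:x\in A\}\ne[K]\}.$$
The density of $A$ is at most $(1-\delta)^{|\Lambda(A)|}$.

A *wedge* is an ordered pair of graph edges $uv,u'v$, possibly equal, with a common endpoint $v\in U'$. For every wedge and every pair $A,A'\subseteq[K]^\Sigma$ with
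$$\phi_{uv}(\Lambda(A))\cap\phi_{u'v}(\Lambda(A'))=\emptyset, \tag{EC.1}$$
include the hyperedge $(\{u\}\times A)\cup(\{u'\}\times A')$. Each wedge contributes between $1$ and $4^{K^{|\Sigma|}}$ hyperedges. Each hyperedge has size at most $2|\mathcal V|/|U|\le\delta^2|\mathcal V|$.

*Satisfiable instances.* Let $\psi$ be a satisfying labeling. The sets $\{(u,x):x_{\psi(u)}=c\}$, for $c\in[K]$, partition $\mathcal V$ equally. In any wedge, $\psi(u)$ and $\psi(u')$ have the same projection. Thus (EC.1) implies $\psi(u)\notin\Lambda(A)$ or $\psi(u')\notin\Lambda(A')$. In either case, the hyperedge meets all $K$ parts.

*Instances of value at most $\zeta$.* Let $D\subseteq\mathcal V$ have density at least $\delta/2$, and let $D_u$ be its slice at $u$. Call $u$ *heavy* if $D_u$ has density at least $\delta/4$. At least a $\delta/4$ fraction of $U$ is heavy, and each heavy $u$ has $|\Lambda(D_u)|\le\lambda$. By biregularity and Cauchy–Schwarz, at least a $\delta^2/16$ fraction of wedges have two heavy ends.

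Let $p$ be the fraction of wedges that have two heavy ends and violate (EC.1) for $(D_u,D_{u'})$. Label each $u$ uniformly from $\Lambda(D_u)$, or arbitrarily if this set is empty. Label each $v$ by choosing a uniform incident edge $u'v$ and projecting a fresh label for $u'$ drawn in the same way. This satisfies at least a $p/\lambda^2$ fraction of the edges in expectation. Hence $p\le\zeta\lambda^2\le\delta^2/32$.

At least a $\delta^2/32$ fraction of wedges therefore contribute a hyperedge contained in $D$. The hypergraph is $\gamma$-dense with $\gamma=\delta^2\,4^{-K^{|\Sigma|}}/32$. □

### EC.3. Proof of Proposition 2

*Inventory and time.* Use shelves $j=0,\dots,K+2$. Divide the horizon into consecutive blocks with lengths
$$t_0=1,\qquad t_1=t_2=K^{K+1},\qquad t_j=K^{K+2-j}\quad(3\le j\le K+2).$$
Put $Y=nK^2$. Each product on shelf $j$ has stock and display cap $t_jK^2$. The shelf thus holds $Q_j=t_jY$ units, which is the bag capacity of block $j$. Put $Q=\sum_jQ_j$. We have
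$$\sum\nolimits_{j'>j}Q_{j'}\le2\delta Q_j\qquad(j\ge2). \tag{EC.2}$$

*Rewards.* Define weights
$$\pi_0=\pi_1=\pi_2=\pi\triangleq\kappa/2+2\delta,\qquad \pi_j=\delta(S-3\pi)\quad(j\ge3).$$
They sum to $S$. Also, $\pi<1$ and $S-3\pi\in[1/8,1]$.

Products on shelf $0$ have regular reward $2$. Products on shelf $j\ge1$ have $R_i=K\pi_jQ/Q_j$. We have $Q/Q_j\ge2$ for $j=1,2$, and $Q/Q_j\ge2K^2$ for $j\ge3$. In both cases, $R_i\ge K\kappa+4>S$.

*Demand.* Each shelf $j\le K+1$ carries an independent signal of level $t_jK^2-K$ in the last period of block $j$. The signal is full for $j=0$ and sparse otherwise. For $j\ge1$, let $h_j\in\mathbb Z_K$ be the sum of the keys of shelves $0,\dots,j-1$. In period $T$, each product in group $h_j$ of shelf $j$ has demand equal to its initial stock minus its earlier demand. There is no other demand.

Assumption 2 is immediate. Under RO, a product on shelf $0$ sells at least a $1-\delta$ fraction of its stock. Every other product sells out with probability at least $1/K$. These facts and the reward bounds give Assumption 1.

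*Constraints.* Let $Z_j$ be the number of bags filled from shelf $j$, and put $Z=\sum_jZ_j$. Impose the concentration limits $\mathbb E[Z_j]\le(Q_j/Q)\mathbb E[Z]$ for all $j$. The shares $Q_j/Q$ sum to one, so every limit holds with equality. Therefore
$$S\,\mathbb E[Z]=Q\sum\nolimits_j\pi_j\,\mathbb E[Z_j]/Q_j. \tag{EC.3}$$

*Part (a).* Let $C$ be a cover of size $\delta|\mathcal V|$. During each signal, display all stock of $C\times[M]$ on its shelf. By Lemma 4(a), $h_j$ is known when block $j$ begins.

In each period of block $j$, assign $(1-2\delta)Y$ units from shelf $j$, avoiding $C\times[M]$ and, if $j\ge1$, group $h_j$. Then $Z_j=(1-2\delta)Q_j$ surely, so the constraints hold. In period $T$, display all stock of group $h_j$ outside $C\times[M]$ on each shelf $j\ge1$. At least $(1-2\delta)Q_j/K$ units sell from that shelf. Profit is at least
$$(1-2\delta)(2S-\pi)Q-\kappa Q\ge(2+\kappa/2-10\delta)Q.$$

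*Part (b): accounting.* Fix a feasible IA policy with sales feedback. For $j\ge1$, let $G_j$ be the number of units it assigns from group $h_j$ of shelf $j$. Put $G_0=0$.

Shelf $0$ yields gross revenue at most $3Q_0\le\delta Q$. The sparse signals together yield at most $\delta\sum_{j\ge1}\pi_jQ\le2\delta Q$. In period $T$, shelf $j\ge1$ sells at most $Q_j/K-G_j$ units. By (1) and (EC.3),
$$\frac{\mathbb E[\mathrm{Profit}]}Q\le1-\pi+3\delta+\sum\nolimits_j\frac{\pi_j}{Q_j}\,\mathbb E[Z_j-KG_j]. \tag{EC.4}$$
We bound the last sum for each value of the policy's seeds. The composition constraints are not used again.

Put $Z_0^*=Z_0$. For $j\ge1$, put $Z_j^*=0$ if some signal with index below $j$ is sealed. Otherwise, let $Z_j^*$ count the units of shelf $j$ assigned after block $j-1$. We claim that
$$\mathbb E[Z_j-KG_j]\le\mathbb E[Z_j^*]. \tag{EC.5}$$

This is immediate for $j=0$. For $j\ge1$, assignments through block $j-1$ precede the demand of signal $j-1$. Conditional on those assignments, $h_j$ is uniform, so they contribute zero to the left side.

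Next consider later assignments on the event that some earlier signal is sealed. Apply Lemma 4(c) to the first sealed signal. Its key is a summand of $h_j$, so $h_j$ is again conditionally uniform and the contribution is zero. The remaining assignments contribute at most $Z_j^*$, which proves (EC.5).

*Part (b): bounding the informed assignments.* Let $l$ be the index of the first dimmed signal, with $l=K+2$ if none is dimmed. Call a realization *exceptional* if $l\le K+1$ and signal $l$ is not sealed. By Lemma 4(b), this has probability at most $\delta$.

Consider any other realization. Then $Z_j^*=0$ for $j>l$. For $j<l$, at most $2\delta Q_j$ units of shelf $j$ are undisplayed during its signal. At most that many have therefore been assigned by the end of block $j$. If $l>0$, each product on shelf $0$ that is not dark sells all but at most $K$ units, so $Z_0\le2\delta Q_0$.

For $3\le j<l$, inequality (EC.2) now gives $Z_j\le4\delta Q_j$. The weights with $j\ge3$ sum to at most one, and each is at most $\delta$. Allowing for the term $j=l$, we obtain
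$$\sum\nolimits_{j\ge3}\pi_jZ_j^*/Q_j\le5\delta.$$

The first three shelves contribute at most $\pi$ if $l=0$, and at most $\pi(1+2\delta)$ if $l=1$. If $l\ge2$, all but at most $2\delta Q_1$ of the assignments counted by $Z_1^*+Z_2^*$ occur after block $1$. By (EC.2) and $Q_1=Q_2$,
$$Z_1^*+Z_2^*\le2\delta Q_1+\sum\nolimits_{j\ge2}Q_j\le(1+4\delta)Q_1.$$
In every case, the first three shelves contribute at most $\pi+6\delta$.

Thus $\sum_j\pi_jZ_j^*/Q_j\le\pi+11\delta$ on nonexceptional realizations. The sum is always at most $S\le2$, so its expectation is at most $\pi+13\delta$. Combining this with (EC.4) and (EC.5) gives $\mathbb E[\mathrm{Profit}]\le(1+16\delta)Q$. □
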